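# ADMISSIBLE MULTIPLES OF THE TRACE OF A WISHART MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\sim W_p(k,\Sigma)$, where $\Sigma$ is positive definite and the integer $k$ may be smaller than $p$. For every $k$ and $p$, the estimators $c\operatorname{tr}S$ that are admissible for $\operatorname{tr}\Sigma$ under squared error loss, among all functions of $S$, are determined. For $k=1$ the admissible constants fill an interval. For $k\ge2$ they form a finite set: $c=1/(k+2/m)$, with $m$ an integer and $\min(k,p)\le m\le p$. The multiples in the gaps are dominated by explicit estimators based on John's sphericity statistic. For $k\ge2$, one estimator of this kind dominates the unbiased estimator in all dimensions at once.

For $k\ge p$, all admissible estimators of the form $\operatorname{tr}(CS)$ are also found. In the two sample problem with $p\ge2$, $k_1\ge2$ and $k_2>p+3$, no multiple of $\operatorname{tr}(S_1S_2^{-1})$ is admissible for $\operatorname{tr}(\Sigma_1\Sigma_2^{-1})$.

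*Key words and phrases:* Singular Wishart distribution, trace, admissibility, sphericity, squared error loss.

## 1. Introduction and summary

Let $X_1,\dots,X_k$ be independent $N_p(0,\Sigma)$ vectors, and let $S=\sum X_jX_j'\sim W_p(k,\Sigma)$. The matrix $\Sigma$ is unknown, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. We estimate the sum of these eigenvalues under the loss

$$L(a,\Sigma)=(a-\operatorname{tr}\Sigma)^2. \tag{1.1}$$

Admissibility refers to the class of all measurable functions of $S$. Write

$$T=\operatorname{tr}S,\qquad U=\operatorname{tr}S^2,\qquad \tau_j=\operatorname{tr}\Sigma^j,\qquad q=\tau_2/\tau_1^2,\qquad n=\min(k,p).$$

The standard Wishart moments are

$$ET=k\tau_1,\qquad ET^2=k^2\tau_1^2+2k\tau_2,\qquad EU=k\tau_1^2+k(k+1)\tau_2. \tag{1.2}$$

Hence the risk of $cT$ is smallest at $c=1/(k+2q)$. Since $q$ varies between $1/p$ and $1$, the multiples not dominated by another multiple are those with

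$$\frac1{k+2}\le c\le\frac1{k+2/p}. \tag{1.3}$$

Dey (1988, Theorem 2.3), assuming $k>p+1$, showed that $cT-b|S|^{1/p}$ dominates $cT$ for a suitable $b$ whenever $c>0$ and $c(k+2/p)\ne1$. The geometric mean of the sample eigenvalues thus eliminates all of (1.3) except its right endpoint. When $k<p$, that geometric mean is zero. How much of the interval survives then?

One might expect a subinterval. We show instead that for $k\ge2$ the admissible constants are exactly

$$c=\frac1{k+2/m},\qquad m=n,\,n+1,\dots,p. \tag{1.4}$$

For example, with two observations in three dimensions, $T/3$ and $3T/8$ are admissible, and no multiple between them is. With one observation the whole interval (1.3) is admissible.

In the classical problems, admissible linear estimators come in continuous families. See Karlin (1958) and Ghosh and Meeden (1977) for one parameter exponential families, Cohen (1965) for linear combinations of normal means, and Farrell *et al.* (1989) for gamma scale parameters. LaMotte (1982) treats admissibility within the linear class, which for multiples of $T$ leads only to (1.3). Corrections by a geometric mean appear for gamma scales in Das Gupta (1986), and Jin (1993) continued Dey's study of the eigenvalues. For singular $S$, Konno (2009) and Chételat and Wells (2016) obtained improved estimators of the whole matrix. Tamano (2026) estimates $\operatorname{tr}\Sigma$ optimally among unbiased estimators with constant relative variance. We know of no earlier work that decides the admissibility of the multiples (1.3) when $k<p$.

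Section 2 constructs the dominating estimators. Its main tool is an identity, Lemma 2.2, which reduces the linear term of a risk difference to a sum of squares. For $c=1/(k+2/r)$, that sum vanishes only at a matrix with exactly $r$ nonzero eigenvalues, all equal. This is the source of the integers in (1.4). Section 3 completes the classification and extends it to all estimators $\operatorname{tr}(CS)$ when $k\ge p$. Section 4 shows that in the two sample problem even the isolated points disappear. Some exact risk calculations are reported in Section 5.

## 2. Improved estimators of the trace of $\Sigma$

Dey's risk calculations weight the Wishart law by a power of $|S|$. We weight it by $e^{-tT/2}$, which remains possible for singular $S$. Put $\Sigma_t=(\Sigma^{-1}+tI)^{-1}$. For a smooth function $H$ of $\Sigma$, define

$$\dot H=\frac{d}{dt}H(\Sigma_t)\Big|_{t=0},\qquad \mathcal AH=k\tau_1H-2\dot H.$$

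The eigenvalues of $\Sigma_t$ are $\lambda_i/(1+t\lambda_i)$. We therefore have the rules

$$\dot\tau_j=-j\tau_{j+1},\qquad \mathcal A(H_1H_2)=H_1\,\mathcal AH_2-2\dot H_1H_2. \tag{2.1}$$

**LEMMA 2.1.** (1) *If $|f(S)|$ is bounded by a polynomial in $T$, then $Ef$ is smooth in $\Sigma$ and $\mathcal A(Ef)=E(Tf)$.*

(2) *Let $H$ be smooth, with $|H|$ bounded by a polynomial in $\tau_1$. If $\mathcal AH\ge0$ everywhere, then $H\ge0$ everywhere. The same holds with strict inequalities.*

**PROOF.** Smoothness is the usual property of exponential families. The normal density gives

$$E_{\Sigma_t}f=|I+t\Sigma|^{k/2}E_\Sigma[fe^{-tT/2}],$$

and differentiation at $t=0$ proves (1).

The derivative of $|I+t\Sigma|^{-k/2}H(\Sigma_t)$ is $-\frac12|I+t\Sigma|^{-k/2}(\mathcal AH)(\Sigma_t)$. Since $H(\Sigma_t)$ is bounded for $t\ge0$, integration gives

$$H(\Sigma)=\frac12\int_0^\infty|I+t\Sigma|^{-k/2}(\mathcal AH)(\Sigma_t)\,dt.$$

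This proves (2). ∎

From here through Remark 2.2, assume $k\ge2$. Put

$$\kappa=k(k-1)(k+2),\qquad v(x)=\frac{1+(k+1)x}{k+2x}.$$

The function $v$ is strictly increasing and concave on $[0,\infty)$. Fix $\rho\ge0$ and let $c=1/(k+2\rho)$. We compare $cT$ with

$$\delta(S)=cT-bh,\qquad h=T\left\{\frac U{T^2}-v(\rho)\right\}. \tag{2.2}$$

Here $U/T^2$ is the sphericity statistic of John (1971). The risk difference is

$$R(\delta,\Sigma)-R(cT,\Sigma)=b^2Eh^2-2bJ,\qquad J=E[h(cT-\tau_1)]. \tag{2.3}$$

To bound its two terms, define

$$D=\tau_2-\rho\tau_1^2,\qquad N=\sum_i\lambda_i^2(\lambda_i-\rho\tau_1)^2,$$

$$P=P_\rho(\Sigma)=D^2+2(\tau_1\tau_3-\tau_2^2)=D^2+2\sum_{i<j}\lambda_i\lambda_j(\lambda_i-\lambda_j)^2. \tag{2.4}$$

**LEMMA 2.2.** *For every $\rho\ge0$,*

$$\mathcal A(J/\tau_1)=2c^2\kappa\,P/\tau_1^2. \tag{2.5}$$

*Consequently $J\ge0$ and*

$$\mathcal A^2J\ge2c^2\kappa\,(kP+8N). \tag{2.6}$$

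**PROOF.** By (1.2),

$$E(Th)=EU-v(\rho)ET^2=c\kappa D. \tag{2.7}$$

Thus $J/\tau_1=c^2\kappa D/\tau_1-Eh$, and $\mathcal A(Eh)=c\kappa D$ by Lemma 2.1(1). Using (2.1),

$$\begin{aligned}
\mathcal A(J/\tau_1)&=c^2\kappa\{\mathcal A(D/\tau_1)-(k+2\rho)D\}\\
&=2c^2\kappa\left\{\frac{2\tau_3}{\tau_1}-\frac{\tau_2^2}{\tau_1^2}-2\rho\tau_2+\rho^2\tau_1^2\right\}.
\end{aligned}$$

The expression in braces is $P/\tau_1^2$, which proves (2.5). Since $J=O(\tau_1^2)$, Lemma 2.1(2) gives $J\ge0$.

Let $\Phi=J/(2c^2\kappa\tau_1)$, so that $\Phi\ge0$ and $\mathcal A\Phi=P/\tau_1^2$. Two applications of (2.1) give

$$\mathcal A(\tau_1\Phi)=\frac P{\tau_1}+2\tau_2\Phi,\qquad
\mathcal A^2(\tau_1\Phi)=kP-\frac{2\dot P}{\tau_1}+8\tau_3\Phi.$$

Finally,

$$\begin{aligned}
-\dot P&=6\tau_1\tau_4-2\tau_2\tau_3-4\rho\tau_1\tau_2^2-4\rho\tau_1^2\tau_3+4\rho^2\tau_1^3\tau_2\\
&=4\tau_1N+2(\tau_1\tau_4-\tau_2\tau_3)+4\rho\tau_1(\tau_1\tau_3-\tau_2^2).
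\end{aligned}$$

Both differences in parentheses are nonnegative, because $\tau_{j+1}/\tau_j$ is nondecreasing in $j$. Hence $-\dot P\ge4\tau_1N$, and (2.6) follows. ∎

For a given $\Sigma$, we may choose $\rho=q$. Then $D=0$ and $J=-\tau_1Eh$, so the lemma also yields

$$E(U/T)\le k\tau_1\,v(\tau_2/\tau_1^2). \tag{2.8}$$

This inequality will be used in Section 4. The next two lemmas control the quadratic term in (2.3).

**LEMMA 2.3.** *For $0\le\rho\le1/2$,*

$$\mathcal A^2(Eh^2)\le c^2\kappa^2\left\{D^2+\frac{8N}k+\frac{8\tau_2^2}{k(k-1)}\right\}.$$

**PROOF.** By Lemma 2.1(1), the left side equals $E(T^2h^2)$. By (2.7), $Th/(c\kappa)$ is unbiased for $D$. The statistic $S$ is complete and sufficient for every $k$, since it is the natural statistic of an exponential family with an open parameter set. The variance of $Th/(c\kappa)$ is therefore at most that of the $U$-statistic with kernel

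$$\psi(X_1,X_2)=(X_1'X_2)^2-\rho\,|X_1|^2|X_2|^2,$$

which is also unbiased for $D$.

By the decomposition of Hoeffding (1948), the latter variance is $4\zeta_1/k+2\zeta_2/\{k(k-1)\}$. Here, with $Z_j=X_jX_j'-\Sigma$,

$$\zeta_1=\operatorname{Var}\{X_1'(\Sigma-\rho\tau_1I)X_1\}=2N,\qquad
\zeta_2=E\{\operatorname{tr}(Z_1Z_2)-\rho\operatorname{tr}Z_1\operatorname{tr}Z_2\}^2.$$

Take $\Sigma$ diagonal. The entries of $Z_1$ on and above the diagonal are uncorrelated, with variances $2\lambda_i^2$ and $\lambda_i\lambda_j$ respectively. Hence

$$\zeta_2=(2+4\rho^2)(\tau_2^2-\tau_4)+4(1-\rho)^2\tau_4\le4\tau_2^2.$$

Adding the squared mean $D^2$ gives the bound. ∎

**LEMMA 2.4.** *Let $0\le\rho\le1/2$ and*

$$\varepsilon=\min_{m=1,\dots,p}|1-m\rho|. \tag{2.9}$$

*Then $P\ge\varepsilon^2\tau_2^2$ for all $\Sigma$.*

**PROOF.** Rescale $\Sigma$ so that $\tau_1=\tau_2$, and call the common value $x$. Then $1\le x\le p$ and $\lambda_1\ge1$. Put $a=|1-\rho x|$ and $s=\sum\lambda_i(1-\lambda_i)^2=\tau_3-x$. By (2.4),

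$$P/\tau_2^2=a^2+2s/x.$$

We may assume $a<\varepsilon$. This forces $\rho>1/p$, since otherwise $a\ge1-\rho p=\varepsilon$. Thus $2\le1/\rho<p$. Taking in (2.9) first the integer nearest to $1/\rho$ and then $m=2$, we obtain

$$\varepsilon\le\min(\rho/2,\,1-2\rho)\le1/5.$$

Now let $m\ge1$ be the number of eigenvalues with $\lambda_i\ge1/4$. Since $x=\sum(2\lambda_i-\lambda_i^2)$,

$$|x-m|\le\sum_{\lambda_i\ge1/4}(1-\lambda_i)^2+\sum_{\lambda_i<1/4}2\lambda_i\le4s.$$

Therefore $\varepsilon\le|1-m\rho|\le a+4\rho s$. Using also $\rho x\le1+\varepsilon$,

$$\varepsilon^2-a^2\le2\varepsilon(\varepsilon-a)\le8\varepsilon\rho s\le8\varepsilon(1+\varepsilon)s/x\le2s/x.$$

This is the required inequality. ∎

**THEOREM 2.1.** *Let $k\ge2$, $0\le\rho\le1/2$ and $c=1/(k+2\rho)$. Suppose $\rho\notin\{1,1/2,\dots,1/p\}$, so that $\varepsilon>0$ in (2.9). Then the estimator (2.2) has strictly smaller risk than $cT$ at every $\Sigma$, provided*

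$$0<b<b_0=\frac{4k}{(k+2)\{k(k-1)+8/\varepsilon^2\}}. \tag{2.10}$$

**PROOF.** Use $D^2\le P$ and Lemma 2.4 in Lemma 2.3, and then apply (2.6). This gives

$$\mathcal A^2(Eh^2)\le\frac{c^2\kappa^2}k\left\{1+\frac8{k(k-1)\varepsilon^2}\right\}(kP+8N)\le\frac2{b_0}\,\mathcal A^2J.$$

The smooth function $H=2J/b_0-Eh^2$ is $O(\tau_1^2)$, and $\mathcal AH$ is $O(\tau_1^3)$. Applying Lemma 2.1(2) twice gives $H\ge0$. By (2.3), the risk difference is at most $-2b(1-b/b_0)J$. Since $P>0$ everywhere, (2.5) and Lemma 2.1(2) give $J>0$. ∎

*Remark 2.1.* For $\rho=0$ we have $\varepsilon=1$, whatever the dimension. Hence, for $k\ge2$,

$$\frac Tk-b\left(\frac UT-\frac Tk\right),\qquad 0<b<\frac{4k}{(k+2)(k^2-k+8)}, \tag{2.11}$$

dominates the unbiased estimator $T/k$ for all $p$ simultaneously. It uses only the inner products $X_i'X_j$. No multiple of $T$ has this property, since the right endpoint of (1.3) tends to $1/k$.

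*Remark 2.2.* As $\Sigma$ tends to a matrix of rank one, (2.2) becomes $c\{1-b(k-1)(1-\rho)\}T$. Comparison with the best multiple there, $T/(k+2)$, shows that domination requires $b\le4/\{(k-1)(k+2)\}$. Thus (2.10) is sharp up to the factor $1+8/\{k(k-1)\varepsilon^2\}$. Since $U\le T^2$, the same expression is always a lower bound for (2.2), so the estimators of Theorem 2.1 are positive.

For the smaller multiples we use Dey's geometric mean, restricted to the nonzero eigenvalues $l_1,\dots,l_n$ of $S$. An inequality takes the place of his exact moment formula.

**THEOREM 2.2.** *Let $k\ge1$, $g=(l_1\cdots l_n)^{1/n}$ and $c_n=1/(k+2/n)$. If $c<c_n$ and $0<b<2n(c_n-c)$, then $cT+bg$ has strictly smaller risk than $cT$ at every $\Sigma$.*

**PROOF.** Take $\Sigma$ diagonal. The rows of $(X_1,\dots,X_k)$ are then independent and spherically distributed. Thus $S_{ii}=\lambda_iV_i$, where the $V_i$ are independent $\chi^2_k$ variables, independent also of the directions of the rows.

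The quantity $g^n$ is the sum of the principal $n\times n$ minors of $S$. For each $i$ it therefore has the form $\alpha+\beta V_i$, with $\alpha,\beta\ge0$ and $(\alpha,\beta)$ independent of $V_i$. In particular, $g/V_i^{1/n}$ is nonincreasing in $V_i$. Weighting the law of $V_i$ by $V_i^{1/n}$ turns it into $\chi^2_{k+2/n}$. Chebyshev's covariance inequality under this law gives $E(gV_i)\le(k+2/n)Eg$. Multiplying by $\lambda_i$ and summing,

$$E(gT)\le(k+2/n)\,\tau_1Eg. \tag{2.12}$$

Since $g\le T/n$, the risk difference satisfies

$$b^2Eg^2+2bE[g(cT-\tau_1)]\le\{b^2/n-2b(c_n-c)\}E(gT)<0.\qquad∎$$

## 3. Admissible estimators of the trace of $\Sigma$

The next lemma is a scale form of the admissibility of Pitman's estimator (Stein (1959)). We need its uniqueness assertion, so we include a proof by the method of Blyth (1951).

**LEMMA 3.1.** *Let $Y>0$ satisfy $EY^3<\infty$, let $\omega$ be a random element independent of $Y$, and put $c=EY/EY^2$. Suppose*

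$$E\{f(\theta Y,\omega)-\theta\}^2\le E(c\theta Y-\theta)^2\quad\text{for all }\theta>0.$$

*Then $f(y,\omega)=cy$ almost everywhere for the product of Lebesgue measure and the law of $\omega$.*

**PROOF.** Write $f(y,\omega)=y\{c+u(\log y,\omega)\}$, $Z=\log Y$ and $u_s=u(s+Z,\omega)$. The hypothesis at $\theta=e^s$ reads

$$E(Y^2u_s^2)\le2E[Y(1-cY)u_s].$$

By the Cauchy–Schwarz inequality, $E(Y^2u_s^2)\le4E(1-cY)^2\le4$. We may therefore integrate against $\pi(s)=e^{-\eta|s|}$, where $0<\eta\le1$, and substitute $x=s+Z$. Put

$$M_\eta=\int Eu^2(x,\omega)\,\pi(x)\,dx,\qquad \alpha=E(Y^2e^{-|Z|})>0,\qquad \beta=E(Y|1-cY|e^{|Z|})<\infty.$$

The integrated left side is at least $\alpha M_\eta$, so $M_\eta$ is finite. On the right, use $E[Y(1-cY)]=0$ and $|\pi(x-Z)-\pi(x)|\le\eta e^{|Z|}\pi(x)$. We obtain

$$\alpha M_\eta\le2\eta\beta\int E|u(x,\omega)|\,\pi(x)\,dx\le2\eta\beta\,(2M_\eta/\eta)^{1/2}.$$

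Thus $M_\eta\le8\eta\beta^2/\alpha^2$. Letting $\eta\downarrow0$, monotone convergence gives $u=0$ almost everywhere. ∎

We can now prove the main result.

**THEOREM 3.1.** *Under the loss (1.1), $c\operatorname{tr}S$ is admissible if and only if one of the following holds:*

(1) *$k\ge2$ and $c=1/(k+2/m)$ for an integer $m$ with $\min(k,p)\le m\le p$;*

(2) *$k=1$ and $1/3\le c\le p/(p+2)$.*

**PROOF.** *Necessity.* An admissible constant lies in (1.3), so $c=1/(k+2\rho)$ with $1/p\le\rho\le1$. Nothing more is needed if $k=1$ or $p=1$. Otherwise $n\ge2$. Theorem 2.2 excludes $\rho>1/n$, and Theorem 2.1 excludes every remaining $\rho$ that is not the reciprocal of an integer.

*Sufficiency.* Suppose $R(\delta,\Sigma)\le R(cT,\Sigma)$ for all $\Sigma$. The laws of $S$ are mutually absolutely continuous, so it is enough to prove $\delta=cT$ almost surely under $\Sigma=I$.

First let $c=1/(k+2/p)$. Under $\Sigma=\theta I/p$ we have $T=\theta Y$ with $Y\sim\chi^2_{kp}/p$. The matrix $\omega=S/T$ is independent of $Y$, and its law is free of $\theta$. Since $EY/EY^2=c$, Lemma 3.1 gives $\delta=cT$.

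In all remaining cases $k<p$. Let $O$ be a Haar distributed orthogonal matrix independent of $S$, and put $\bar\delta(S)=E[\delta(OSO')\mid S]$. Then

$$R(\bar\delta,\Sigma)+E\{\delta(OSO')-\bar\delta(S)\}^2=E\,R(\delta,O\Sigma O')\le R(cT,\Sigma). \tag{3.1}$$

If $\bar\delta=cT$ almost surely, then (3.1) at $\Sigma=I$ gives $\delta=cT$ almost surely. Now $\bar\delta$ depends only on the nonzero eigenvalues of $S$. We may therefore write $\bar\delta=f(G)$, where $G=(X_i'X_j)$ is the $k\times k$ Gram matrix. Under $\Sigma=I$, the matrix $G\sim W_k(p,I)$ has a density. It remains to show that $f(G)=c\operatorname{tr}G$ for Lebesgue almost every positive definite $G$.

Let $c=1/(k+2/m)$ with $k\le m<p$, and take

$$\Sigma^{(\eta)}=(\theta/m)\operatorname{diag}(I_m,\eta I_{p-m}),\qquad\eta>0.$$

Then $G$ is distributed as $(\theta/m)(W+\eta\widetilde W)$, where $W\sim W_k(m,I)$ and $\widetilde W\sim W_k(p-m,I)$ are independent. Because $m\ge k$, the matrix $W$ has a Lebesgue density. By continuity of translation in $L^1$, the law of $G$ converges in total variation to that of $\theta W/m$ as $\eta\downarrow0$. Also $\operatorname{tr}\Sigma^{(\eta)}\to\theta$. Hence, for every $M>0$,

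$$\begin{aligned}
E\min[\{f(\theta W/m)-\theta\}^2,M]&=\lim_{\eta\downarrow0}E_{\Sigma^{(\eta)}}\min[\{f(G)-\operatorname{tr}\Sigma^{(\eta)}\}^2,M]\\
&\le\lim_{\eta\downarrow0}R(cT,\Sigma^{(\eta)})=E(c\theta\operatorname{tr}W/m-\theta)^2.
\end{aligned}$$

Let $M\to\infty$ and apply Lemma 3.1 with $Y=\operatorname{tr}W/m\sim\chi^2_{km}/m$ and $\omega=W/\operatorname{tr}W$. The density of $W$ is positive on the positive definite cone, so $f(G)=c\operatorname{tr}G$ almost everywhere.

Finally, let $k=1$ and $c=1/(1+2\rho)$ with $1/p<\rho<1$. Choose a positive definite $\Sigma^*$ with $\tau_1=1$ and $\tau_2=\rho$. Under $\theta\Sigma^*$, the scalar $G=T$ equals $\theta Y$, where the law of $Y$ is free of $\theta$ and $EY/EY^2=c$. Lemma 3.1, with $\omega$ constant, completes the proof. ∎

*Remark 3.1.* The gaps close as soon as a positive intercept is added. Let $0<c<1/(k+2/p)$ and $a>0$. Then $cT+a$ is the Bayes estimator for $\Sigma=\sigma^2I$ under an inverse gamma prior on $\sigma^2$, whose shape $\alpha>2$ is given by $c=p/(kp+2\alpha-2)$. The Bayes risk is finite and the Bayes estimator is unique, so $cT+a$ is admissible. Each inadmissible multiple in (1.3) is therefore a uniform limit of admissible proper Bayes estimators.

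For nonsingular $S$, Theorem 3.1 leaves only the constant excluded from Dey's theorem. The next result places it among all admissible quadratic estimators. We write $x_+=\max(x,0)$.

**THEOREM 3.2.** *Let $k\ge p$, and let $C$ be symmetric with eigenvalues $\gamma_1,\dots,\gamma_p$. Then $\operatorname{tr}(CS)$ is admissible under (1.1) if and only if $C$ is positive definite and*

$$\sum_{i=1}^p(\gamma_i^{-1}-k)\le2\le\sum_{i=1}^p(\gamma_i^{-1}-k)_+. \tag{3.2}$$

**PROOF.** Take $C$ diagonal. When $C$ is positive definite, put $\mu_i=(\gamma_i^{-1}-k)/2$.

*Positive definiteness and the first inequality.* We use the conditioning argument of Stein (1964). Given $\omega=S/T$, the variable $T\operatorname{tr}(\Sigma^{-1}\omega)$ is $\chi^2_{kp}$. The conditional risk of $aT$ is a strictly convex quadratic in $a$, minimized at

$$\frac{\operatorname{tr}\Sigma\,\operatorname{tr}(\Sigma^{-1}\omega)}{kp+2}\ge\frac{(\operatorname{tr}\omega^{1/2})^2}{kp+2},$$

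by the Cauchy–Schwarz inequality. Hence

$$\max\{\operatorname{tr}(CS),\ (\operatorname{tr}S^{1/2})^2/(kp+2)\}$$

dominates $\operatorname{tr}(CS)$ whenever the two differ on a nonempty open set of positive definite matrices. If $z'Cz\le0$ for some $z\ne0$, they differ near $S=zz'$. If $C$ is positive definite and $\operatorname{tr}C^{-1}>kp+2$, they differ near $S=C^{-2}$.

*The second inequality.* Suppose $C$ is positive definite and $\sum(\mu_i)_+<1$. Choose $a_i>(\mu_i)_+$ with $\sum a_i=1$. Put

$$\Psi=C^{1/2}\Sigma C^{1/2},\qquad u=\sum a_i\gamma_iS_{ii},\qquad A=\sum a_i\Psi_{ii}.$$

Then $Eu^2\le k(k+2)A^2$. Since $\sum a_i(\Psi^2)_{ii}\ge\sum a_i\Psi_{ii}^2\ge A^2$,

$$E[u\{\operatorname{tr}(CS)-\operatorname{tr}\Sigma\}]=2k\Big\{\sum a_i(\Psi^2)_{ii}-A\sum\mu_i\Psi_{ii}\Big\}\ge2kA\sum(a_i-\mu_i)\Psi_{ii}.$$

This is at least a fixed positive multiple of $A^2$. Thus $\operatorname{tr}(CS)-bu$ dominates $\operatorname{tr}(CS)$ for small $b>0$.

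*Sufficiency.* We apply the method of Hodges and Lehmann (1951) along a curve on which the integral conditions of Karlin (1958) hold. Let $e_i=0$ if $\mu_i>0$ and $e_i=1$ otherwise. For $t>0$ put

$$\Sigma(t)=\operatorname{diag}\Big(\frac1{\gamma_i(t+e_i)}\Big),\qquad\pi(t)=\prod_i(t+e_i)^{\mu_i}.$$

By (3.2), $\int dt/\pi(t)$ diverges both at $0$ and at $\infty$. Moreover,

$$\operatorname{tr}\Sigma(t)-E_t\operatorname{tr}(CS)=2\pi'(t)/\pi(t).$$

Suppose $\operatorname{tr}(CS)+u(S)$ is at least as good as $\operatorname{tr}(CS)$, and let $H(t)=\pi(t)E_tu$. The derivative of $E_tu$ is $-\frac12\operatorname{Cov}_t(u,\operatorname{tr}(CS))$. The risk inequality therefore gives

$$H^2/\pi^2\le E_tu^2\le4H'/\pi.$$

If $H(t_0)>0$, integrating $(-1/H)'\ge1/(4\pi)$ over $(t_0,\infty)$ contradicts the divergence at $\infty$. If $H(t_0)<0$, integrating over $(0,t_0)$ contradicts the divergence at $0$. Thus $H\equiv0$, and $u=0$ almost surely. ∎

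*Remark 3.2.* The sufficiency proof works for every $k$. By Theorem 3.1, however, (3.2) is not necessary when $k<p$. We do not classify nonscalar $C$ in that case.

## 4. Improved estimators of the trace of $\Sigma_1\Sigma_2^{-1}$

Let $S_i\sim W_p(k_i,\Sigma_i)$, $i=1,2$, be independent, with $\Sigma_1$ and $\Sigma_2$ positive definite. The matrix $S_1$ may be singular. Assume $k_2>p+3$, so that $S_2^{-1}$ has finite second moments. We estimate $\theta=\operatorname{tr}(\Sigma_1\Sigma_2^{-1})$ under squared error loss.

The estimators below depend only on the eigenvalues of $F=S_1S_2^{-1}$, so we may take $\Sigma_1=I$. In this section write

$$k=k_1,\quad \nu=k_2-p-1,\quad T=\operatorname{tr}F,\quad U=\operatorname{tr}F^2,\quad B=S_2^{-1},\quad\beta_j=\operatorname{tr}B^j,$$

and let $\bar q=E\beta_2/E\beta_1^2\in[1/p,1]$. Given $S_2$, the eigenvalues of $F$ are those of a $W_p(k,B)$ matrix. The results of Section 2 thus apply conditionally.

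Let $\dot f$ now denote the derivative of $f(S_2+tI)$ at $t=0$, so that $\dot\beta_j=-j\beta_{j+1}$. If $f$ is smooth, $f=O(\beta_1)$ and $\dot f=O(\beta_1^2)$, then

$$\theta\,Ef=E(\nu\beta_1f+2\dot f). \tag{4.1}$$

This is a case of the Wishart identity of Haff (1979). It follows by integrating by parts along the lines $S_2+tI$, against the density proportional to $|S_2|^{\nu/2}e^{-\operatorname{tr}(\Sigma_2^{-1}S_2)/2}$. The boundary terms vanish because $\nu>2$.

**LEMMA 4.1.** *For $k\ge2$, with $P$ as in (2.4),*

$$\theta\{v(\bar q)ET-E(U/T)\}\ge2k\,v'(\bar q)\,E[P_{\bar q}(B)/\beta_1^2].$$

**PROOF.** Apply (2.8) given $S_2$, and bound the concave function $v$ by its tangent at $\bar q$. This gives

$$v(\bar q)ET-E(U/T)\ge k\,v'(\bar q)\,E(\bar q\beta_1-\beta_2/\beta_1).$$

Now use (4.1) with $f=\bar q\beta_1-\beta_2/\beta_1$. Since $E(\beta_1f)=0$,

$$\theta Ef=2E\left(\frac{2\beta_3}{\beta_1}-\frac{\beta_2^2}{\beta_1^2}-\bar q\beta_2\right)=2E[P_{\bar q}(B)/\beta_1^2].$$

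The last step uses $E\beta_2=\bar qE\beta_1^2$. ∎

**THEOREM 4.1.** *If $p\ge2$, $k_1\ge2$ and $k_2>p+3$, then $c\operatorname{tr}(S_1S_2^{-1})$ is inadmissible for $\operatorname{tr}(\Sigma_1\Sigma_2^{-1})$ under squared error loss, for every real $c$.*

**PROOF.** Define the strictly decreasing function $c^*(x)=(\nu-2x)/(k+2x)$. By (1.2) and by (4.1) with $f=\beta_1$,

$$ET^2=k(k+2\bar q)E\beta_1^2,\qquad EU=v(\bar q)ET^2,\qquad\theta ET=c^*(\bar q)ET^2. \tag{4.2}$$

The best multiple at a given parameter is thus $c^*(\bar q)T$. If $c>c^*(1/p)$, then $c^*(1/p)T$ dominates $cT$.

Next let $c<c^*(1/n)$, where $n=\min(k,p)\ge2$, and let $g$ be the geometric mean of the nonzero eigenvalues of $F$. In an orthonormal basis with $B=\operatorname{diag}(b_1,\dots,b_p)$,

$$g^n=\sum_{|K|=n}\det(S_1)_{KK}\prod_{i\in K}b_i,$$

where $K$ runs over subsets of $\{1,\dots,p\}$. Since $\dot b_i=-b_i^2$, we have $-g\beta_1/n\le\dot g\le0$. Apply (4.1) given $S_1$, and then (2.12) given $S_2$:

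$$\theta Eg\ge(\nu-2/n)E(g\beta_1)\ge c^*(1/n)E(gT).$$

As in Theorem 2.2, $cT+bg$ dominates $cT$ for $0<b<2n\{c^*(1/n)-c\}$.

There remains $c=c^*(\rho)$ with $1/p\le\rho\le1/n$. Put $h=U/T-v(\rho)T$. By (4.2) and Lemma 4.1,

$$E[h(cT-\theta)]\ge\{v(\bar q)-v(\rho)\}\{c^*(\rho)-c^*(\bar q)\}ET^2+2k\,v'(\bar q)E[P_{\bar q}(B)/\beta_1^2]. \tag{4.3}$$

Both terms are nonnegative. Write $\Theta=\Sigma_2^{-1}$ and $B=\Theta^{1/2}W^{-1}\Theta^{1/2}$, with $W\sim W_p(k_2,I)$. The right side of (4.3) is homogeneous of degree two in $\Theta$. By dominated convergence, it extends continuously to the compact set of nonnegative definite $\Theta$ with trace one.

If $\Theta$ has rank one, then $\bar q=1>\rho$ and the first term is positive. If $\Theta$ has rank at least two, the nonzero eigenvalues of $B$ are almost surely distinct, and the second term is positive. By compactness, $E[h(cT-\theta)]\ge\alpha\theta^2$ for a constant $\alpha>0$. Also $Eh^2\le ET^2\le\alpha'\theta^2$ for a constant $\alpha'$. Therefore $cT-bh$ dominates $cT$ for $0<b<2\alpha/\alpha'$. ∎

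## 5. Numerical studies

The risk of (2.2) can be computed exactly when $\Sigma$ is a multiple of $I_m$. The same value is the limiting risk in any dimension $p>m$ when the other $p-m$ eigenvalues tend to zero. In this case $U/T^2$ is independent of $T$, and the Wishart moments give

$$E\frac U{T^2}=\frac{k+m+1}{km+2},\qquad
\operatorname{Var}\frac U{T^2}=\frac{4(k-1)(k+2)(m-1)(m+2)}{(km+2)^2(km+4)(km+6)}.$$

Table 1 evaluates (2.3) from these formulas for the estimator (2.11), with $b$ at the midpoint of its range.

**Table 1.** Percentage reduction in risk of (2.11) relative to $T/k$.

| $k$ | $m=1$ | $m=2$ | $m=5$ | $m=25$ |
|---|---|---|---|---|
| 2 | 18.0 | 11.7 | 5.7 | 1.3 |
| 4 | 28.0 | 16.2 | 7.1 | 1.5 |
| 10 | 16.6 | 8.8 | 3.7 | 0.8 |

The reduction is largest when a few eigenvalues carry most of the trace.

In the gaps of (1.4) the reductions obtained are much smaller, and the interest of Theorem 2.1 there lies in the classification. For $k=2$ and $p=3$, take $\rho=2/5$. Then $c=5/14$ lies between the admissible constants $1/3$ and $3/8$, and $b_0=1/101$. The estimator

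$$\frac5{14}T-\frac1{200}\left(\frac UT-\frac{11}{14}T\right)$$

has smaller risk than $5T/14$ at every $\Sigma$. At $\Sigma=I_3$ the reduction is about $0.01$ percent.
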